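# Subsidies and Tolls in Atomic Congestion Games: Three Asymptotic Laws for a Bounded Incentive

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does a bounded incentive accomplish when users are indivisible? We study unweighted atomic congestion games with arbitrary action sets and polynomial latencies of degree at most $p$ with nonnegative coefficients. Tolls or subsidies are limited to a fixed fraction $\beta$ of the latency, and subsidies must leave every user's cost positive. We determine, to leading order as $p\to\infty$, the logarithm of the factor by which the best incentive lowers the worst-case price of anarchy. For homogeneous users it is of order $\sqrt p$, and subsidies beat tolls. For known price sensitivities ranging over a fixed interval it is of order $(p\ln p)^{1/3}$, and the two instruments have the same constant, which involves the first zero of the Airy function. For unknown sensitivities it is of order $\ln^2p$, and every positive toll bound beats every admissible subsidy bound. The advantage passes from subsidies to tolls when unknown sensitivities differ by a relative amount of order $\ln p/\sqrt p$.

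## I. Introduction

The operator of a congested system can charge users for harmful choices or pay them for helpful ones. Ferguson, Brown, and Marden [1] compared these instruments in non-atomic congestion games, limiting each to a fraction $\beta$ of the latency. They found subsidies to be the stronger instrument for homogeneous users, and tolls the more robust one when price sensitivities are unknown. For affine mechanisms on fully utilized parallel affine networks, with sensitivities in $[S_L,S_U]$ and $S_LS_U=1$, subsidies keep their advantage as long as $\beta<1/S_U$. Their paper ends by predicting that its main conclusions extend to atomic games.

That prediction leaves a more basic question unasked: how much is a bound of $\beta$ worth in an atomic game? In non-atomic games with polynomial latencies, a toll bounded by $\beta$ improves the worst-case price of anarchy by a factor of at most $1+\beta$ [2]. We show that in atomic games the improvement is superpolynomial in the degree, and that its order depends on what the designer knows about the users.

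The untolled price of anarchy of atomic polynomial games is known exactly [3], [4]. Without a bound, tolls that use the whole instance reduce it to a Bell number [5]–[7], and the best tolls that use only local information solve a linear program [8]. These results concern homogeneous users. For heterogeneous users, optimal and robust tolls have been found in non-atomic games [9], [10], and the existence of optimal tolls has been studied in atomic networks [11]. Limits on incentives appear in the algorithmic work [12] and, for utility-sharing games, in [13]. We know of no earlier determination of the order of the improvement that bounded incentives give in atomic polynomial games.

The paper is organized as follows.

**Section III: Bounded Incentives.** We reduce incentive design, up to a factor polynomial in $p$, to a system of inequalities between consecutive loads. Theorem 1 solves it for homogeneous users.

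**Section IV: Incentives with Known Heterogeneity.** Theorem 2 shows that heterogeneity lowers the order of the improvement even when every sensitivity is known.

**Section V: Robustness of Incentives.** Theorem 3 treats unknown sensitivities, for which tolls are superior at large degree.

**Section VI: Trade-off in Performance and Robustness.** Theorem 4 finds the scale of heterogeneity at which the ranking reverses.

All four theorems are asymptotic in the degree. The lower bounds use general action sets, and we do not claim them for network routing games.

## II. Preliminaries

### A. System Model

A game $G$ has finitely many users and a finite set of resources. User $i$ selects an action $a_i$ from a given family of nonempty sets of resources. The load $|a|_e$ is the number of users of resource $e$ in the profile $a$, and the total latency is
$$\mathcal L(a)=\sum_e |a|_e\,\ell_e(|a|_e).$$
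Each $\ell_e$ is a nonzero polynomial of degree at most $p$ with nonnegative coefficients. In particular, $\ell_e(x)\le \ell_e(\lambda x)\le\lambda^p\ell_e(x)$ for $\lambda\ge1$.

### B. Tolls & Subsidies

We write the incentive on $e$ at load $k$ as $\kappa_e(k)\ell_e(k)$. The *rate* $\kappa_e(k)$ must lie in a fixed interval $I=[\kappa_-,\kappa_+]$ of positive length containing $0$. The bounded tolls of [1] correspond to $I=[0,\beta]$, and the bounded subsidies to $I=[-\beta,0]$.

User $i$ has a sensitivity $s_i\in[S_L,S_U]$, where $S_L>0$, and pays
$$J_i(a)=\sum_{e\in a_i}\bigl(1+s_i\kappa_e(|a|_e)\bigr)\ell_e(|a|_e).$$
We assume throughout that $1+S_U\kappa_->0$, so that costs are positive. For subsidies this means $\beta<1/S_U$. Fix $B\ge2$ such that $|\kappa|\le B$ and both $s$ and $1+s\kappa$ lie in $[1/B,B]$, for all admissible $s$ and $\kappa$.

### C. Incentive Mechanisms & Performance Metrics

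A mechanism $T$ assigns the rates. We call it

- *agnostic* if $\kappa_e(\cdot)$ depends only on $\ell_e$;
- *aware* if it may depend on $e$ and $G$, but not on the sensitivities;
- *informed* if it may depend on $e$, $G$, and every user's sensitivity.

All mechanisms know $p$, $I$, $S_L$, and $S_U$.

With heterogeneous users the game need not have a potential, so we use coarse correlated equilibria. These are the distributions over profiles with $\mathbb E J_i(a)\le\mathbb E J_i(a_i',a_{-i})$ for all $i$ and $a_i'$. Let $\mathrm{PoA}(T)$ be the supremum of $\mathbb E\mathcal L(a)/\min\mathcal L$ over games, sensitivities, and such equilibria. Our lower bounds use pure Nash equilibria, so the theorems hold for that notion too.

The *gain* of a class of mechanisms is
$$\Gamma=\ln\frac{\mathrm{PoA}(\emptyset)}{\inf_T\mathrm{PoA}(T)},$$
where $\emptyset$ denotes no incentive. We write $\Gamma^+$ for tolls and $\Gamma^-$ for subsidies. All asymptotic notation refers to $p\to\infty$.

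### D. The Critical Load

Define
$$\delta(x)=\ln\frac{(x+1)^p}{x^{p+1}}=p\ln(1+1/x)-\ln x .$$
This function is convex and decreasing. Let $\Phi$ be its zero, and put $n=\lfloor\Phi\rfloor$ and $\gamma=-\delta'(\Phi)$. From $\Phi\ln\Phi\sim p$ and $-\delta'(x)=p/(x(x+1))+1/x$ we obtain
$$n\sim p/\ln p,\qquad \gamma\sim \ln^2p/p,\tag{1}$$
$$\delta(x)\ge\gamma(\Phi-x),\qquad \delta(x)=(1+o(1))\gamma(\Phi-x)\ \text{ if }|x-\Phi|=o(n).\tag{2}$$
It is known that $n^{p+1}\le\mathrm{PoA}(\emptyset)\le\Phi^{p+1}$ [3], [4]. Hence
$$\ln \mathrm{PoA}(\emptyset)=p\ln n+O(\ln p).\tag{3}$$

A standard construction [3], [14] shows the role of $\delta$.

**Example 1.** Arrange more than $k$ users and as many resources of latency $x^p$ on a ring. User $i$, of unit sensitivity, selects either $\{i\}$ or $\{i+1,\dots,i+k\}$. If all select the second action, the total latency is $k^{p+1}$ times the optimum. Under a common rate function $\kappa$, this profile is an equilibrium exactly when
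$$1+\kappa(k)\le e^{\delta(k)}\bigl(1+\kappa(k+1)\bigr).$$
Without incentives, this holds for every $k\le n$. A small drop in the rate destroys the equilibrium when $k$ is near $n$. For $p=4$ and $k=3$, a subsidy of 6% at load 4 suffices, since $0.94\cdot4^4<3^5$.

## III. Bounded Incentives

**Theorem 1.** *Let $S_L=S_U=1$. For each of the three classes of mechanisms,*
$$\Gamma\sim\sqrt{2p\ln\frac{1+\kappa_+}{1+\kappa_-}} .$$
*In particular, for fixed $\beta\in(0,1)$,*
$$\Gamma^+\sim\sqrt{2p\ln(1+\beta)},\qquad \Gamma^-\sim\sqrt{2p\ln\frac1{1-\beta}} .$$

The best subsidy therefore has a price of anarchy smaller than that of the best equally bounded toll by a factor $e^{\Theta(\sqrt p)}$. The proof appears at the end of this section, after the reduction that underlies all our results.

### A. General Relation of Incentives and Ladders

Example 1 suggests spending the available range of rates on many small drops, at the loads just below $n$. With heterogeneous users, the drops must also work when a resource passes from users of one sensitivity to a user of another.

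**Definition 1.** Let $S\subseteq[S_L,S_U]$. A *ladder of depth $m\ge0$ for $S$* consists of weights $w_s>0$ and rates $\kappa^s_k\in I$ such that
$$e^{\delta(k)}\,w_s(1+s\kappa^s_{k+1})\le w_t(1+t\kappa^s_k)\qquad\text{for all } s,t\in S,\ \ n-m\le k\le 2n.\tag{4}$$
The ladder is *blind* if $\kappa^s_k$ does not depend on $s$.

In the next two propositions, $0\le m\le n/5$ and $p$ is large. The threshold on $p$ and the implied constants depend only on $B$.

**Proposition 1.** *If $[S_L,S_U]$ has a ladder of depth $m$, then some informed mechanism has $\mathrm{PoA}\le p^{O(1)}(n-m)^p$. If the ladder is blind, the mechanism can be taken agnostic.*

**Proposition 2.** *Let $1\le|S|\le p$. If $S$ has no ladder of depth $m$, then every informed mechanism has $\mathrm{PoA}\ge p^{-O(1)}(n-m)^p$. If $S$ has no blind ladder of depth $m$, the same bound holds for every aware mechanism. Both bounds hold for pure Nash equilibria.*

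The proofs appear in the appendix. Proposition 2 needs more than Example 1, because a designer who sees the game can attack any one bad equilibrium. We build a game with so many independent candidate equilibria that one of them survives.

For $m=o(n)$ we have $p\ln\frac n{n-m}=(1+o(1))m\ln p$. Together with (3), this gives the following.

**Corollary 1.** *Let $m\to\infty$ with $m=o(n)$. If $[S_L,S_U]$ has a ladder of depth $m$, the informed gain is at least $(1-o(1))m\ln p$. If some set of at most $p$ sensitivities has none, the informed gain is at most $(1+o(1))m\ln p$. With blind ladders, both statements hold for the agnostic gain and for the aware gain.*

### B. Homogeneous Users

*Proof of Theorem 1:* For $S=\{1\}$ every ladder is blind, and (4) reads
$$\ln(1+\kappa_k)-\ln(1+\kappa_{k+1})\ge\delta(k).$$
We have $\delta(k)\ge0$ for $k\le n$ and $\delta(k)<0$ for $k>n$. Hence a ladder of depth $m$ exists exactly when
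$$\sum_{k=n-m}^n\delta(k)\le\ln\theta,\qquad \theta=\frac{1+\kappa_+}{1+\kappa_-}.$$
By (2), the sum is $(1+o(1))\gamma m^2/2$ when $m\to\infty$ and $m=o(n)$. The largest depth is therefore asymptotic to $\sqrt{2\ln\theta/\gamma}\sim\sqrt{2p\ln\theta}/\ln p$. Apply Corollary 1. ∎

## IV. Incentives with Known Heterogeneity

We next let users differ, and tell the designer each user's sensitivity. Let $-\zeta=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 2.** *Fix $S_L<S_U$. For informed mechanisms,*
$$\Gamma\sim\zeta\left(\frac{2(\kappa_+-\kappa_-)}{1/S_L-1/S_U}\;p\ln p\right)^{1/3}.$$
*In particular, $\Gamma^+\sim\Gamma^-$ for every fixed $\beta\in(0,1/S_U)$.*

Only the length of $I$ matters, so the advantage of subsidies disappears at leading order. The worst case here is over all populations in $[S_L,S_U]$, and our lower bound uses $p$ distinct sensitivities.

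The proof reduces (4) to a discrete Riccati inequality,
$$u_k-u_{k+1}\ge\delta(k)+\psi(u_k),\qquad n-m\le k\le2n.\tag{5}$$

**Lemma 1.** *Let $U$ be a compact interval with $0$ in its interior. Let $\psi$ be continuous on $U$ and positive away from $0$, with $\psi(u)=cu^2/2+O(|u|^3)$ for some $c>0$. Put $h=(2/(c\gamma))^{1/3}$ and fix $\varepsilon\in(0,1/2)$. For large $p$:*

*(a) if $m=\lfloor(\zeta-3\varepsilon)h\rfloor$, then (5) has a solution with $\max_k|u_k|=O(1/h)$;*

*(b) if $m=\lceil(\zeta+2\varepsilon)h\rceil$, then (5) has no solution in $U$, even if an error $O(1/p)$ is allowed in each inequality.*

The proof of Lemma 1 appears in the appendix.

*Proof of Theorem 2:* Define
$$c=\frac{1/S_L-1/S_U}{\kappa_+-\kappa_-},\qquad v(\kappa)=\frac1{S_U}+c(\kappa-\kappa_-),\qquad F(\kappa)=\bigl(v(\kappa)+\kappa\bigr)^{1/(1+c)}.$$
The function $F$ is positive and strictly concave on a neighborhood of $I$. For $s\in[S_L,S_U]$, let $z_s\in I$ solve $v(z_s)=1/s$. Since $F'/F=1/(v+\kappa)$, the tangent to $F$ at $z_s$ is $\kappa\mapsto w_s^*(1+s\kappa)$, where $w_s^*=F(z_s)/(1+sz_s)$. Substitution shows that
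$$u=\ln\frac{1+s\kappa}{1+sz_s}\quad\Longrightarrow\quad \ln\frac{F(\kappa)}{F(z_s)}=u-\psi(u),\tag{6}$$
where
$$\psi(u)=u-\frac{\ln\bigl(1+(1+c)(e^u-1)\bigr)}{1+c}=\frac c2u^2+O(|u|^3).$$
The function $\psi$ is the same for every $s$, and strict concavity of $F$ makes it positive away from $0$. Let $U$ be the range of $u$ over $(s,\kappa)\in[S_L,S_U]\times I$.

*Upper bound on the gain.* Let $S$ consist of $p$ equally spaced points from $S_L$ to $S_U$, and consider any ladder for $S$. Put $W(\kappa)=\min_{t\in S}w_t(1+t\kappa)$. Rescale the weights so that $\max_I W/F=1$. The maximum is attained at $z_\sigma$ for some $\sigma\in[S_L,S_U]$. Let $s\in S$ be nearest to $\sigma$. Then
$$w_s(1+sz_\sigma)\ge W(z_\sigma)=F(z_\sigma),\qquad e^{\delta(k)}w_s(1+s\kappa^s_{k+1})\le W(\kappa_k^s)\le F(\kappa^s_k).$$
Divide the second inequality by the first and take logarithms. Replacing $s$ by $\sigma$ in the factors $1+s\kappa$ introduces an error $O(1/p)$. By (6), the sequence
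$$u_k=\ln\frac{1+\sigma\kappa^s_k}{1+\sigma z_\sigma}$$
satisfies (5) up to that error. Lemma 1(b) and Corollary 1 give $\Gamma\le(\zeta+o(1))h\ln p$.

*Lower bound on the gain.* Form $c$, $F$, $z_s$, $w^*_s$, and $\psi$ from a closed interval $I'$ in the interior of $I$. Take $u_k$ from Lemma 1(a), and define rates by
$$1+s\kappa^s_k=e^{u_k}(1+sz_s).$$
These lie in $I$ for large $p$, because $u_k\to0$ uniformly. By (5), (6), and the fact that $F$ lies below its tangents,
$$e^{\delta(k)}w_s^*(1+s\kappa^s_{k+1})=F(z_s)e^{\delta(k)+u_{k+1}}\le F(z_s)e^{u_k-\psi(u_k)}=F(\kappa^s_k)\le w_t^*(1+t\kappa^s_k).$$
This is a ladder for $[S_L,S_U]$. Apply Corollary 1, and then let $\varepsilon\to0$ and $I'\to I$. We obtain $\Gamma\ge(\zeta-o(1))h\ln p$.

Finally, (1) gives $h\ln p\sim(2p\ln p/c)^{1/3}$. ∎

## V. Robustness of Incentives

We now withhold the sensitivities from the designer. The relevant measure of heterogeneity at rate $\kappa$ is
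$$r(\kappa)=\frac{S_U(1+S_L\kappa)}{S_L(1+S_U\kappa)}=1+\frac{S_U-S_L}{S_L(1+S_U\kappa)},\tag{7}$$
which decreases with $\kappa$.

**Theorem 3.** *Fix $S_L<S_U$. For agnostic mechanisms and for aware mechanisms, $\Gamma\sim\ln^2p/\ln r(\kappa_+)$. In particular, for a fixed toll bound $\beta^+>0$ and a fixed subsidy bound $\beta^-\in(0,1/S_U)$,*
$$\Gamma^+\sim\frac{\ln^2p}{\ln\frac{S_U(1+\beta^+S_L)}{S_L(1+\beta^+S_U)}},\qquad \Gamma^-\sim\frac{\ln^2p}{\ln\frac{S_U}{S_L}}.$$

The subsidy bound does not appear in the result. An agnostic toll with an arbitrarily small fixed bound beats every admissible aware subsidy, by a factor $p^{\Omega(\ln p)}$. This happens throughout the range $\beta<1/S_U$, in which subsidies win in the parallel affine setting of [1].

The reason is that a constant rate, though useless alone, makes users respond more alike to further changes in the rate. This is the effect identified in [1, Lemma 2]. Here it compounds along the ladder, as the next lemma shows.

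**Lemma 2.** *(a) Let $\kappa_*\in I$. A blind ladder of depth $m$ for $[S_L,S_U]$ exists if*
$$\sum_{j=0}^m r(\kappa_*)^{m-j}\delta(n-j)\le\ln\frac{1+S_L\kappa_+}{1+S_L\kappa_*}.\tag{8}$$

*(b) Let $S_L<S_U$, $r=r(\kappa_+)$, and $\xi=(r-1)^2/\gamma$. For large $p$, every blind ladder for $\{S_L,S_U\}$ has depth at most $(\ln(1+\xi)+O(1))/\ln r$. The constant and the threshold on $p$ depend only on $B$.*

The proof of Lemma 2 appears in the appendix.

*Proof of Theorem 3:* We prove a statement that also allows $S_L$ and $S_U$ to vary with $p$, with $B$ fixed:
$$\xi\to\infty\quad\Longrightarrow\quad\Gamma\sim\frac{\ln\xi}{\ln r}\,\ln p.\tag{9}$$
Since $r$ is bounded, $\ln\xi/\ln r$ tends to infinity and is $O(\gamma^{-1/2}\ln\xi/\sqrt\xi)=o(n)$. The upper bound in (9) follows from Lemma 2(b) and Corollary 1.

For the lower bound, fix $\varepsilon\in(0,1)$ and take
$$\kappa_*=\kappa_+-1/\ln\xi,\qquad m=\lfloor(1-\varepsilon)\ln\xi/\ln r\rfloor.$$
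By (7), $r_*=r(\kappa_*)$ satisfies $r_*-1\sim r-1$, and hence $\ln r_*\sim\ln r$. By (2), $\delta(n-j)\le2\gamma(j+1)$ for $0\le j\le m$. The left side of (8) is therefore at most
$$\frac{2\gamma\, r_*^{m+2}}{(r_*-1)^2}=\xi^{-\varepsilon+o(1)}.$$
The right side is of order $1/\ln\xi$. Thus (8) holds for large $p$, and Corollary 1 proves (9).

For fixed $S_L<S_U$, (1) gives $\ln\xi\sim\ln p$, which completes the proof. ∎

## VI. Trade-off in Performance and Robustness

Theorems 1 and 3 rank the instruments in opposite orders. To locate the reversal, we let the heterogeneity shrink as $p$ grows.

**Theorem 4.** *Fix a common bound $\beta\in(0,1)$, and consider agnostic or aware mechanisms. Let $S_LS_U=1$, and let $\mu=S_U/S_L-1$ tend to zero as $p\to\infty$.*

*(a) If $\mu\sqrt p/\ln p\to0$, then $\Gamma^+$ and $\Gamma^-$ have the asymptotics of Theorem 1, so subsidies are superior for large $p$.*

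*(b) If $\mu\sqrt p/\ln p\to\infty$, then $\Gamma^+/\Gamma^-\to1+\beta$, so tolls are superior for large $p$.*

*Proof:* A single constant $B$ serves for all large $p$.

(a) The population with unit sensitivities is admissible, so Theorem 1 bounds the gain from above. Conversely, take $\kappa_*=\kappa_-$ and $m=\lfloor(1-\varepsilon)\sqrt{2\ln\theta/\gamma}\rfloor$, with $\theta$ as in the proof of Theorem 1. Since $r(\kappa_*)-1=O(\mu)=o(\sqrt\gamma)$, we have $r(\kappa_*)^m\to1$. The left side of (8) tends to $(1-\varepsilon)^2\ln\theta$, and the right side tends to $\ln\theta$. Apply Lemma 2(a) and Corollary 1, and let $\varepsilon\to0$.

(b) By (7), $r-1=\mu$ for subsidies and $r-1\sim\mu/(1+\beta)$ for tolls. In both cases $\xi\to\infty$ and $\ln\xi\sim\ln(\mu^2/\gamma)$. The claim follows from (9). ∎

## VII. Conclusion

In atomic congestion games of large degree, subsidies lead when users are homogeneous, the instruments tie at leading order under known heterogeneity, and tolls lead under unknown heterogeneity. The first and last findings agree in direction with the prediction of [1], but the heterogeneity needed to reverse the ranking vanishes as the degree grows. Knowledge of the game alone leaves the leading term of the gain unchanged, while adding knowledge of the sensitivities raises its order.

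Our reduction loses a factor polynomial in $p$, so it does not rank the instruments at small degrees. That question remains open, as do the lower bounds for network routing games and the case of subsidies that make some costs nonpositive.

## Appendix

### Proof of Proposition 1

We use a smoothness argument [4] with weights on the users. A recursion between consecutive loads also drives the design of unbounded homogeneous tolls in [8].

Put $K=n-m$. Taking $k=n$ in (4) gives $w_s\le B^2w_t$. We may therefore rescale the weights so that $1\le w_s(1+s\kappa)\le B^4$ for all $s$ and $\kappa$.

Fix an optimal profile $o$. If a resource has exactly one user in $o$, of sensitivity $s$, give it the rate $\kappa^s_{k-1}$ at each load $k$ with $K+1\le k\le2n+1$. All other rates are zero. If the ladder is blind, give this same schedule to every resource, which defines an agnostic mechanism.

For any profile $a$, group terms by resource to write
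$$\sum_iw_{s_i}\bigl(J_i(a)-J_i(o_i,a_{-i})\bigr)=\sum_eD_e.$$
Consider a resource with latency $\ell$, load $k$ in $a$, and load $x$ in $o$. Users who select it in both profiles contribute zero, so
$$D_e\ge\max\{k-x,0\}\,\ell(k)-B^4x\,\ell(k+1).\tag{10}$$
We claim that
$$k\ell(k)\le2nD_e+\rho\, x\ell(x),\qquad \rho=(K+1)^p(K+1+2nB^4).\tag{11}$$

*Case 1: $x=0$.* The claim is immediate from (10).

*Case 2: $k<x(K+1)$.* Here $\ell(k)\le\ell(k+1)\le(K+1)^p\ell(x)$, and (10) again gives (11).

*Case 3: $x=1$ and $K+1\le k\le2n$.* If the resource's user in $o$ also selects it in $a$, then $D_e\ge(k-1)\ell(k)\ge\ell(k)$. Otherwise, let $s$ be that user's sensitivity. We have
$$\frac{\ell(k+1)}{\ell(k)}\le\Bigl(1+\frac1{k-1}\Bigr)^p=(k-1)e^{\delta(k-1)}.$$
Thus (4), at index $k-1$, gives for every $t$
$$w_s(1+s\kappa^s_k)\,\ell(k+1)\le(k-1)\,w_t(1+t\kappa^s_{k-1})\,\ell(k).$$
The one negative term of $D_e$ is therefore at most $k-1$ times the smallest of its $k$ positive terms in magnitude. Again $D_e\ge\ell(k)$, and (11) follows from $k\le2n$.

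*Case 4: all remaining pairs.* Here $x\le k/K$, and either $x\ge2$ or $k>2n$. Hence $k\ge8n/5\ge3\Phi/2$, and
$$\ell(k+1)/\ell(k)\le e^{p/k}\le p^{2/3+o(1)}=o(K).$$
So (10) gives $D_e\ge k\ell(k)/2$, which proves (11).

Sum (11) over resources and take expectations in a coarse correlated equilibrium. Since $\mathbb E\sum_eD_e\le0$, the price of anarchy is at most $\rho$. Finally, $p/K=O(\ln p)$ gives $\rho\le p^{O(1)}K^p$. ∎

### Proof of Proposition 2

Put $K=n-m$, $\Lambda=\{K-1,\dots,2n-1\}$, and $\eta=p^{-2}$. We choose a large multiple $N$ of $|S|$ and then a large integer $M$, both before the incentives are chosen.

*Step 1: The game.* There are $N$ users. In the informed case, assign each $s\in S$ to $N/|S|$ of them. In the aware case, sensitivities are assigned in Step 3.

A *pattern* is a cyclic sequence of $q\ge2$ disjoint groups of users $P_1,\dots,P_q$, each of size at least $2n$, together with loads $k_1,\dots,k_q\in\Lambda$. Indices are taken modulo $q$.

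A *trial* of a pattern is a random variable $X$ that is *off* with probability $1-\eta$. Otherwise it is *on*, and equals a uniformly random tuple $(Q_1,\dots,Q_q)$ with $Q_j\subseteq P_{j-1}$ and $|Q_j|=k_j$. Let $\Omega$ be the finite probability space carrying $M$ trials of every pattern, all mutually independent.

For each user $i$ there is a private resource $d_i$ of latency $B^2x^p$. For each user $i$ and each $\omega\in\Omega$ there is a resource $(i,\omega)$ of latency $\Pr(\omega)x^p$. User $i$ has the *home action* $\{i\}\times\Omega$. For every trial $X$ of a pattern in which $i\in P_j$, the user also has the action
$$A_i^X=\{d_i\}\ \cup\ \bigl(\{i\}\times\{X\text{ off}\}\bigr)\ \cup\ \bigl(P_{j+1}\times\{X\text{ on},\ i\in Q_{j+1}\}\bigr).$$
The home actions give total latency $N$, so the optimum is at most $N$.

*Step 2: A cycle on which the incentives fail.* Fix arbitrary rates in $I$. Let $\hat\kappa_i(k)$ be $\mathbb E_\omega\kappa_{(i,\omega)}(k)$, rounded toward zero to a multiple of $\eta$.

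A *state* is a tuple $(s,k,\kappa,\kappa')\in S\times\Lambda\times(I\cap\eta\mathbb Z)^2$. There are $Z=p^{O(1)}$ states. User $i$ *has* this state if $\hat\kappa_i(k)=\kappa$ and $\hat\kappa_i(k+1)=\kappa'$ and, in the informed case, $s_i=s$. Call a state *popular* if at least $N/(2Z^2)$ users have it.

At most $N/(2Z)<N/|S|$ users have an unpopular state. In the informed case, we can therefore choose for each $s\in S$ a user $i_s$ of sensitivity $s$ whose states are all popular. In the aware case, choose one user whose states are all popular, and let it be $i_s$ for every $s$.

Form a directed multigraph on $S$. For all $t,s\in S$ and $k\in\Lambda$, it has an arc from $t$ to $s$ of length
$$\ln\bigl(1+t\hat\kappa_{i_s}(k)\bigr)-\ln\bigl(1+s\hat\kappa_{i_s}(k+1)\bigr)-\delta(k+1).$$
Suppose it has no negative cycle. Then shortest-path distances give weights such that $\ln w_s-\ln w_t$ is at most the length of every arc from $t$ to $s$. With $\kappa^s_k=\hat\kappa_{i_s}(k-1)$, these weights form a ladder of depth $m$, which is blind in the aware case. This contradicts the hypothesis.

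Take a simple negative cycle, traversed twice if it is a loop. It gives popular states $(\sigma_j,k_j,\kappa_j,\kappa'_j)$ for $j=1,\dots,q$, with $2\le q\le Z$ and
$$\prod_je^{\delta(k_j+1)}\frac{1+\sigma_j\kappa_j'}{1+\sigma_{j-1}\kappa_j}>1.$$
For $k\in\Lambda$ we have $\delta(k)-\delta(k+1)\ge\ln(1+1/k)\ge1/p$. Regrouping the product therefore gives
$$\prod_jb_j\ge e^{q/p},\qquad\text{where } b_j=\frac{(k_j+1)^p(1+\sigma_j\kappa'_j)}{k_{j+1}^{p+1}(1+\sigma_j\kappa_{j+1})}.$$

*Step 3: A pattern.* Let $\bar b$ be the geometric mean of the $b_j$. Define $x_j>0$ by $x_{j+1}/x_j=b_j/\bar b$ and $\max_jx_j=1$. By popularity, we can greedily choose disjoint groups $P_j$ of size $\lfloor x_jN/(2Z^3)\rfloor$ whose members have the $j$th state.

The vector $(x_j)$ belongs to a finite set that does not depend on $N$, $M$, or the incentives. For $N$ large enough, it follows that
$$|P_j|\ge2n,\qquad |P_{j+1}|/|P_j|\le e^{-1/(2p)}b_j.\tag{12}$$
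These groups and the loads $k_j$ form a pattern. In the aware case, give the members of $P_j$ sensitivity $\sigma_j$, and give the other users any sensitivity.

*Step 4: A trial on which the rates are typical.* Let $X_1,\dots,X_M$ be the trials of this pattern, and put $f_{i,k}(\omega)=\kappa_{(i,\omega)}(k)$. Centered functions of different trials are orthogonal. Bessel's inequality therefore gives
$$\sum_{l=1}^M\operatorname{Var}\bigl(\mathbb E[f_{i,k}\mid X_l]\bigr)\le\operatorname{Var}f_{i,k}\le B^2.$$
Hence, for some trial $X$, the sum of these variances over all $i$ and $1\le k\le2n$ is at most $2nNB^2/M$. The probabilities of the values of $X$ have a positive lower bound independent of $M$. For $M$ large enough, every value of $X$ thus satisfies
$$\bigl|\mathbb E[f_{i,k}\mid X]-\hat\kappa_i(k)\bigr|\le2\eta\qquad\text{for all } i\text{ and }1\le k\le2n.\tag{13}$$

*Step 5: The equilibrium.* Let each group member play $A_i^X$, and let all other users stay home. A resource $(i,\omega)$ has load $k_j$ if $i\in P_j$ and $X(\omega)$ is on, and it is then not used by $i$. Every other resource $(i,\omega)$ is used by $i$ alone.

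A user outside the groups pays at most $B$. Each of its other actions contains $d_i$ and costs at least $B$.

Now let $i\in P_j$, and put $C=\eta(k_j+1)^p(1+\sigma_j\kappa'_j)$. The event that $X$ is on and $i\in Q_{j+1}$ has probability $\eta k_{j+1}/|P_j|$. By (13) and (12), user $i$ pays at most
$$B^3+B+(1+O(\eta))\,\eta\,\frac{|P_{j+1}|}{|P_j|}\,k_{j+1}^{p+1}(1+\sigma_j\kappa_{j+1})\le B^3+B+(1+O(\eta))e^{-1/(2p)}C.$$
The home action contains $\{i\}\times\{X\text{ on}\}$. After a deviation these resources have load $k_j+1$, and by (13) they cost at least $(1-O(\eta))C$. An action $A_i^{X'}$ with $X'\ne X$ contains the same resources, except those on which $X'$ is also on. The excepted event has probability $\eta^2$, so this action also costs at least $(1-O(\eta))C$.

Since $\eta=p^{-2}$ and $C$ grows faster than any power of $p$, no deviation is profitable for large $p$. The profile is a pure Nash equilibrium.

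The largest group has at least $N/(4Z^3)$ members. The total latency is therefore at least $\eta N(K-1)^{p+1}/(4Z^3)$, which is at least $p^{-O(1)}K^p$ times the optimum. ∎

### Proof of Lemma 1

The two parts are discrete versions of the classical Riccati and variational criteria for disconjugacy [16]. We use $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$, the rapid decay of $\mathrm{Ai}$ and $\mathrm{Ai}'$, and the expansion $\mathrm{Ai}'(x)/\mathrm{Ai}(x)=-\sqrt x+O(1/x)$ as $x\to\infty$ [15].

By (1) and (2), we have $\gamma h^3=2/c$, $h^2=o(p)$, and
$$\delta(k)=-\gamma h\Bigl(\frac{k-n}h+o(1)\Bigr)\quad\text{uniformly for }|k-n|=O(h).\tag{14}$$

(a) On $(-\zeta,\infty)$, the function $g=\mathrm{Ai}'/\mathrm{Ai}$ satisfies $-g'=g^2-x$. Choose $x_*>0$ with $g(x_*)^2\le x_*+\varepsilon$, and redefine $g$ to be constant on $[x_*,\infty)$. Then $g$ is bounded and Lipschitz on $[-\zeta+\varepsilon,\infty)$, and $-g'\ge g^2-x-\varepsilon$ almost everywhere.

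For $k\ge n-m$, put $x_k=(k-n)/h-2\varepsilon$ and $u_k=\gamma h^2g(x_k)$. Then $x_k\ge-\zeta+\varepsilon$ and $u_k=O(1/h)$. Uniformly for $x_k\le x_*+1$,
$$u_k-u_{k+1}\ge\gamma h\bigl(g(x_k)^2-x_k-\varepsilon-o(1)\bigr),$$
$$\delta(k)+\psi(u_k)=\gamma h\bigl(g(x_k)^2-x_k-2\varepsilon+o(1)\bigr).$$
So (5) holds in this range for large $p$. It continues to hold beyond it, because $u_k$ is constant once $x_k\ge x_*$, and $\delta$ decreases.

(b) Integration by parts gives $\int_{-\zeta}^\infty(\mathrm{Ai}'^2+x\,\mathrm{Ai}^2)\,dx=0$. Shift this part of $\mathrm{Ai}$ to the left by $\varepsilon$, and cut it off smoothly far to the right. This gives a Lipschitz, piecewise $C^1$ function $\phi$, supported in some interval $[-\zeta-\varepsilon,x_*]$, with
$$\int(\phi'^2+x\phi^2)\,dx<0.\tag{15}$$

Suppose that $u_k\in U$ satisfies (5) up to $O(1/p)$. All sums below run over $n-m\le k\le n+(x_*+1)h$. Summing (5) and using (14) gives $\sum\psi(u_k)=O(1)$. On $U$, $\psi(u)$ is at least a positive multiple of $u^2$. The Cauchy–Schwarz inequality therefore gives $\sum|u_k|=O(\sqrt h)$.

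Put $\phi_k=\phi((k-n)/h)$ and $\Delta_k=\phi_k-\phi_{k-1}=O(1/h)$. Multiply (5) by $\phi_k^2$ and sum by parts:
$$\sum\phi_k^2\delta(k)-O(h/p)\le\sum\bigl(2u_k\phi_k\Delta_k-\phi_k^2\psi(u_k)-u_k\Delta_k^2\bigr)\le\sum\Delta_k^2\Bigl(\frac2c+O(|u_k|)\Bigr).$$
For $u\ne0$, the last step uses $2u\phi\Delta-\phi^2\psi(u)\le\Delta^2u^2/\psi(u)$ and $u^2/\psi(u)=2/c+O(|u|)$. For $u=0$ it is immediate.

Divide by $\gamma h^2=2/(ch)$. By (14), the left side tends to $-\int x\phi^2$. The right side tends to $\int\phi'^2$, since $\sum\Delta_k^2|u_k|=O(h^{-3/2})$. This contradicts (15) for large $p$. ∎

### Proof of Lemma 2

(a) Put $r_*=r(\kappa_*)$ and $w_s=1/(1+s\kappa_*)$. Define $u_k=0$ for $k>n$, and $u_k=r_*u_{k+1}+\delta(k)$ for $k\le n$. Define $\kappa_k$ by $w_{S_L}(1+S_L\kappa_k)=e^{u_k}$. The largest $u_k$ is $u_{n-m}$, which is the left side of (8). Hence every $\kappa_k$ lies in $[\kappa_*,\kappa_+]$.

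We have
$$w_s(1+s\kappa_k)=1+\frac s{1+s\kappa_*}(\kappa_k-\kappa_*).$$
The coefficient $s/(1+s\kappa_*)$ increases with $s$, by a total factor $r_*$ over $[S_L,S_U]$. Bernoulli's inequality therefore gives $e^{u_k}\le w_s(1+s\kappa_k)\le e^{r_*u_k}$ for every $s$. Since $\delta(k)+r_*u_{k+1}\le u_k$ for all $k\ge n-m$, condition (4) holds.

(b) Given a blind ladder, put
$$u_k=\ln\bigl(w_{S_L}(1+S_L\kappa_k)\bigr),\qquad D_k=\ln\bigl(w_{S_U}(1+S_U\kappa_k)\bigr)-u_k.$$
Any two values of $u$ differ by at most $2\ln B$. The derivative of $\ln(1+S_U\kappa)$ with respect to $\ln(1+S_L\kappa)$ is $r(\kappa)\ge r$. Hence
$$u_k\ge u_l\quad\Longrightarrow\quad D_k-D_l\ge(r-1)(u_k-u_l).\tag{16}$$
Taking $(s,t)=(S_L,S_L)$, $(S_U,S_L)$, and $(S_L,S_U)$ in (4) gives
$$u_k-u_{k+1}\ge\delta(k)+\max\{0,\ D_{k+1},\ -D_k\}.\tag{17}$$

Let $\lambda=\gamma/(r-1)$. We first show that $D_n>-\lambda$. Suppose that $D_{n+j}\le-\lambda-j\gamma$ for some $0\le j<n$. Since $\delta(n+j)\ge-j\gamma$, (17) gives $u_{n+j}-u_{n+j+1}\ge\lambda$. Then (16) gives $D_{n+j+1}\le-\lambda-(j+1)\gamma$. By induction, $D_n\le-\lambda$ would force $u_n-u_{2n}\ge n\lambda$. This is impossible for large $p$, because $n\gamma\sim\ln p$ and $r$ is bounded in terms of $B$.

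Now put $y_j=u_{n-j}-u_n$ for $0\le j\le m$. By (17), $y_j\ge0$, and so (16) gives $D_{n-j}\ge(r-1)y_j-\lambda$. Using (17) and (2),
$$y_{j+1}\ge ry_j+(j+1)\gamma-\lambda.$$
For $j\ge j_0=\lceil2/(r-1)\rceil$, this implies $y_{j+1}\ge ry_j+\lambda$. If $m\ge j_0$, we obtain
$$2\ln B\ge y_m\ge\frac{\lambda}{r-1}\bigl(r^{m-j_0}-1\bigr)=\frac{r^{m-j_0}-1}{\xi}.$$
Since $j_0\ln r=O(1)$, it follows in all cases that $m\ln r\le\ln(1+\xi)+O(1)$. ∎
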